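# The Lasso limit of two-layer neural networks: dimension-free bounds and a sharp noise threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the output of a wide two-layer network is multiplied by a scale $\alpha\to\infty$, training becomes kernel regression. We identify the opposite limit $\alpha\to0$, on the same time scale, when the gradients carry noise of vanishing temperature $\tau$. Although the loss has no penalty, the network then traces the regularization path of the Lasso over all neurons, and its learning curve is given by a scalar ODE. This holds for any data distribution and any smooth odd activation with weights on a sphere. The number of neurons required does not depend on the dimension.

The control parameter is $h=\tau\log\alpha^{-2}$. For a target $f$, the whole path is followed if $h>\|f\|^2/2$, and the constant $1/2$ is optimal. At infinite width we find the exact critical value of $h$ for every problem whose Lasso path is non-degenerate.

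## 1 Introduction

Two convex estimators are naturally attached to a two-layer network. One is ridge regression with the tangent kernel, which keeps the features fixed. The other is the Lasso over all neurons, which selects them. The first is known to be a limit of gradient training. We show that the second is another limit of the same equation.

Let $\mathbb S$ be the unit sphere of $\mathbb R^D$, $D\ge2$. We view a neuron $\sigma_w=\sigma(\cdot\,;w)$, $w\in\mathbb S$, as an element of $L^2=L^2(\mathbb P)$, where $\mathbb P$ is a population or empirical distribution of inputs. Given a target $f\in L^2$ and parameters $\theta_i=(a_i,w_i)$, set

$$\hat f=\frac{\alpha}{N}\sum_{i=1}^N a_i\sigma_{w_i},\qquad \mathcal E=\frac12\|f-\hat f\|^2 .$$

Both layers are trained by noisy gradient flow, with equal learning rates and no weight decay:

$$d\theta_i=-\frac{N}{\alpha^2}\nabla_{\theta_i}\mathcal E\,dt+\frac{\sqrt{2\tau}}{\alpha}\,dW_i. \tag{1}$$

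The $W_i$ are independent Brownian motions on $\mathbb R\times\mathbb S$. The time unit is that of the rescaled distributional dynamics of Mei, Misiakiewicz and Montanari [MMM19, Section 4]. For Euclidean weights and $\tau=0$, they prove that the infinite-width residual converges to $e^{-t\mathcal H}(f-\hat f_0)$ as $\alpha\to\infty$, where $\mathcal H$ is the initial tangent kernel. What does the same rescaled dynamics do as $\alpha\to0$?

The answer involves the convex sets behind Barron's approximation theorem [Bar93, Bac17]. Let $\mathcal K$ be the closed convex hull of $\{\pm\sigma_w\}$, and define

$$g_r=\arg\min_{g\in r\mathcal K}\|f-g\|,\qquad L(r)=\frac12\|f-g_r\|^2 .$$

Thus $g_r$ is the best infinitely wide network whose output weights have $\ell_1$ norm at most $r$. We call $(g_r)_{r\ge0}$ the *Lasso path*. We will prove that

$$\hat f_t\longrightarrow g_{r(t)},\qquad\text{where}\qquad \dot r=-L'(r),\quad r(0)=0. \tag{2}$$

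To see why, put $b_i=\alpha a_i$, $u=f-\hat f$ and $\phi(w)=\langle u,\sigma_w\rangle$. Then (1) reads

$$db_i=\phi(w_i)\,dt+\sqrt{2\tau}\,dW_i^b,\qquad dw_i=\frac{b_i}{\alpha^{2}}\nabla\phi(w_i)\,dt+\frac{\sqrt{2\tau}}{\alpha}\,dW_i^w. \tag{3}$$

For small $\alpha$ the first layer is fast. Suppose every $w_i$ reaches a global maximum of $b_i\phi$. For an odd activation this is the optimality condition of the Lasso, and it makes all the $|b_i|$ grow at the same rate. The network then adjusts the relative weights of its features by moving neurons from one feature to another. Those neurons must cross energy barriers, which is why the amount of noise matters.

Our contributions are as follows.

**Lasso limit.** We prove (2) for finite networks, with error $C(N^{-1/2}+\tau^{1/8})$. The constant does not depend on $\alpha$, on the dimension, or on the smoothness of the activation.

**A universal noise level.** The output weights may grow without bound along the path, but the barriers never exceed $\|f\|^2/2$. A single condition on $(\alpha,\tau)$ therefore gives the whole path. An example shows that the constant $1/2$ cannot be lowered.

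**The exact threshold.** At infinite width, the critical value of $\tau\log\alpha^{-2}$ is the height of the highest mountain pass between simultaneously active neurons. Other wells of the landscape play no role, however deep they are.

**Learning curves.** If $L(r)-L(\infty)\asymp r^{-\kappa}$, the limiting excess risk decays as $t^{-\kappa/(\kappa+2)}$. No noiseless gradient flow has a better exponent, at any scale $\alpha$.

Section 2 reviews earlier work. Section 3 states the results, and Section 4 relates them to approximation theory. The main proofs are in the appendices.

## 2 Related work

The scale $\alpha$ was introduced in [COB19] to explain lazy training. Small values were explored in experiments and simple models in [AMSP25]. Kunin et al. [K+24] study a fast first layer, with exact solutions for a single linear neuron. Rigorous two-timescale analyses of nonlinear networks have mostly treated the reverse case of a fast second layer [BMZ24, WMC24, GM26].

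The closest result we know is due to Berthier [Ber25]. For diagonal linear networks with vanishing initialization, he shows that the *time average* of the trajectory solves the Lasso, provided the path satisfies a monotonicity condition. Without that condition he obtains an approximation. A similar condition links the Lasso to forward stagewise regression [HTTW07]. Our result concerns a different, noisy regime. It holds for nonlinear networks and for the trajectory itself, with no monotonicity assumption.

Other results on $\ell_1$ bias describe the endpoint of training. They cover homogeneous networks with exponential-tailed losses [CB20] and diagonal networks with label noise [PRF22]. For linear models, the principle that a slowly trained gain favors small norm appears in work on weight normalization [W+20, CRW24].

Mean-field Langevin dynamics is known to minimize a fixed regularized objective [NWS22, Chi22]. Wang, Mousavi-Hosseini and Chizat [WMC24] apply it to an explicit total variation penalty. They bound the barriers in terms of the objective, by a quantity that grows with the norm of the solution. Slow–fast McKean–Vlasov averaging is studied in [AO26], among others. Our setting has the added difficulty that the temperature of the fast variable vanishes. The finite-width bounds of [MMM19] would require a horizon that diverges with $1/\alpha$, so we work directly with the particle system.

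Several tools are borrowed. Minimax barrier heights and the path argument of Lemma 5 come from simulated annealing [HKS89]. Lemma 6 uses an Agmon-type weight. We condition on all neurons but one as in [CRW22], and compare energy dissipation in the spirit of [SS04].

## 3 The Lasso limit

### 3.1 General results

We allow $N=\infty$. In that case (3) describes one neuron $(b_1,w_1)$, and $\hat f_t=\mathbb E[b_1\sigma_{w_1}]$. The results apply to any solution with $t\mapsto\hat f_t$ continuous; one can be constructed as in [MMM19, Appendix F]. We assume:

- **A1.** $\|f\|\le1$ and $\|\sigma_w\|\le1$. The map $w\mapsto\sigma_w\in L^2$ is $C^\infty$ and $K$-Lipschitz, with $K\ge1$. The target is not orthogonal to all neurons.
- **A2.** $\sigma_{-w}=-\sigma_w$.
- **A3.** The initial parameters are i.i.d., with $|a_i|\le1$ and $w_i$ uniform and independent of $a_i$.

For instance, $\tanh\langle w,x\rangle$ qualifies if $x$ has finite moments of all orders. Appending a constant coordinate to $x$ gives an offset. Appending a zero coordinate lets the effective weights range over a ball.

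Write $\|u\|_*=\max_w\langle u,\sigma_w\rangle$ and $\lambda(r)=\|f-g_r\|_*$. Lemma 1 shows that $\lambda=-L'$ is Lipschitz, so $r(t)$ is well defined. It also shows that

$$h_T:=\max_{r\le r(T)}2r\lambda(r)\le\frac{\|f\|^2}{2}. \tag{4}$$

We measure the error in the predictor, the risk and the output weights together:

$$\mathrm{Err}_t=\mathbb E\|\hat f_t-g_{r(t)}\|^2+\big|\mathbb E\,\mathcal E_t-L(r(t))\big|+\mathbb E\big||b_1(t)|-r(t)\big| .$$

**Theorem 1.** *Assume A1–A3.*

*(A) For $T,\delta>0$ there exist $C=C(T,\delta)$ and $\tau_0=\tau_0(T,\delta,D,K)>0$ with the following property. If $0<\tau\le\tau_0$ and $\tau\log\alpha^{-2}\ge h_T+\delta$, then for every $N\le\infty$,*

$$\sup_{t\le T}\mathrm{Err}_t\le C\big(N^{-1/2}+\tau^{1/8}\big).$$

*(B) Let $\tau\to0$ and $1/N\to0$ at arbitrary relative rates, with $\liminf\tau\log\alpha^{-2}>\|f\|^2/2$. Then*

$$\sup_{0\le t<N}\mathbb E\|\hat f_t-g_{r(t)}\|^2\to0 .$$

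*For $N=\infty$ the convergence is thus uniform over all times.*

**Remark 3.1.** The width needed for a given accuracy is independent of $D$ and $\alpha$. The temperature $\tau_0$ is polynomially small in $D$, and $\alpha$ is exponentially small in $1/\tau$. The theorem therefore does not give an efficient algorithm. Theorem 2 shows that the exponential relation between $\alpha$ and $\tau$ is necessary in general.

To state the exact threshold, define for $r>0$ the landscape

$$U_r(w)=r\big(\lambda(r)-\langle f-g_r,\sigma_w\rangle\big)\ge0 .$$

Its zero set $Z_r$ is the set of *active neurons*. A *Lasso measure* is a probability measure $\nu$ on $\mathbb S$ with $g_r=r\int\sigma_w\,\nu(dw)$. By Lemma 1(i), every Lasso measure is supported on $Z_r$. Set

$$B(r)=\inf\big\{\ell>0:\ Z_r\text{ lies in one connected component of }\{U_r<\ell\}\big\},$$

$$h_c(T)=\sup_{0<r<r(T)}B(r).$$

Since $\max U_r=2r\lambda(r)$, we have $h_c(T)\le h_T$.

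We call the path *non-degenerate* if two conditions hold at each $r_0\in(0,r(T))$. First, the Lasso measure $\nu_{r_0}$ is unique. Second, if disjoint open sets $A,A'$ cover $Z_{r_0}$ and both meet it, then $r\mapsto\nu_r(A)$ is not constant on any neighborhood of $r_0$. In words, separate groups of active neurons do not keep exactly fixed proportions.

**Theorem 2.** *Assume A1–A3 and $N=\infty$. Let $\alpha,\tau\downarrow0$ with $\tau\log\alpha^{-2}\to h\in[0,\infty)$.*

*(A) If $h>h_c(T)$, then $\sup_{t\le T}\mathrm{Err}_t\to0$.*

*(B) If $h<h_c(T)$ and the path is non-degenerate, then*

$$\liminf\ \sup_{t\le T}\|\hat f_t-g_{r(t)}\|>0. \tag{5}$$

*More generally, (5) holds if there are $r_0\in(0,r(T))$, $\ell>h$ and a component $A$ of $\{U_{r_0}<\ell\}$ such that $\nu_r$ is unique near $r_0$ and $\nu_r(A)$ is not constant on any neighborhood of $r_0$.*

**Remark 3.2.** The critical depth of simulated annealing involves every well of the landscape, whereas $B(r)$ involves only the active ones. For example, let $f=\sigma_{w_*}$, with $w\mapsto\sigma_w$ injective and of constant norm. Then $Z_r=\{w_*\}$ for $r<1$, so $h_c=0$, however many spurious local minima there are.

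**Remark 3.3.** We do not identify the limit below the threshold. We also do not treat discrete time or activations that are not odd. The problem-dependent threshold $h_c$ is established only at infinite width.

### 3.2 Example: two data points

**Proposition 1.** *For every $c<1/2$ there is a problem satisfying A1–A3, and a time $T$, such that (5) holds whenever $h\le c\|f\|^2$.*

*Proof.* Let $D=2$ and let $\mathbb P$ be uniform on the basis vectors $e_1,e_2$. Fix a small $\epsilon>0$ and take labels $f=(1,1-\epsilon)$. Let $\sigma(x;w)=\varsigma(\langle w,x\rangle)$, where $\varsigma$ is smooth and odd, and

$$\varsigma=0\text{ on }[0,\tfrac34],\qquad \varsigma(0.9)=-(1-\epsilon),\qquad \varsigma(1)=1,\qquad|\varsigma|<1\text{ on }(-1,1).$$

The vector $\sigma_w=(\varsigma(w_1),\varsigma(w_2))$ has at most one nonzero entry, so $\mathcal K$ is the unit $\ell_1$ ball. For $\epsilon<r<2-\epsilon$, soft thresholding gives

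$$g_r=\Big(\frac{r+\epsilon}2,\frac{r-\epsilon}2\Big),\qquad U_r(w)=\frac{r(2-\epsilon-r)}4\big(1-\varsigma(w_1)-\varsigma(w_2)\big).$$

Hence $Z_r=\{e_1,e_2\}$, the Lasso measure is unique, and $\nu_r(e_1)=\frac12+\frac{\epsilon}{2r}$ is strictly decreasing. Every path from $e_1$ to $e_2$ meets $\{w_1=0.9\}$. Therefore

$$B(1)\ge\frac{(1-\epsilon)(2-\epsilon)}4\ge(1-\epsilon)^2\,\frac{\|f\|^2}2 .$$

Choose $T$ with $r(T)>1$ and apply Theorem 2(B) at $r_0=1$. ∎

## 4 Connection with approximation theory

Let $g_\infty$ be the projection of $f$ onto the closed span of the neurons, and let $L(\infty)=\frac12\|f-g_\infty\|^2$. By Lemma 1, $r(t)$ increases to the variation norm $\inf\{r:g_\infty\in r\mathcal K\}$. On a finite data set that can be interpolated, the limiting dynamics thus ends at an interpolant of minimum variation norm. This is the counterpart of the minimum RKHS norm interpolant obtained as $\alpha\to\infty$ in [MMM19, Appendix H].

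For targets of infinite variation norm, (2) converts an approximation rate into a training rate.

**Proposition 2.** *Suppose $L(r)-L(\infty)\asymp r^{-\kappa}$ as $r\to\infty$, with $\kappa>0$. Then*

$$L(r(t))-L(\infty)\asymp t^{-\kappa/(\kappa+2)} .$$

*Conversely, if (1) with $\tau=0$ and any fixed $\alpha,N$ satisfies $\mathcal E_t-L(\infty)=O(t^{-\beta})$, then $\beta\le\kappa/(\kappa+2)$.*

*Proof.* By convexity, for $M>1$,

$$\frac{L(r)-L(Mr)}{Mr}\le\lambda(r)\le\frac{2\,(L(r/2)-L(r))}r .$$

Taking $M$ large gives $\lambda(r)\asymp r^{-\kappa-1}$, so $r(t)\asymp t^{1/(\kappa+2)}$.

The converse adapts the argument of [WE20]. We may assume $\beta<1$. Let $s_t$ be the root mean square of the $b_i$. The mean square of $\dot b_i$ is at most $-\dot{\mathcal E}_t$, so

$$s_{2t}-s_t\le\sqrt{t\,(\mathcal E_t-L(\infty))}.$$

Summing over dyadic times gives $s_t=O(t^{(1-\beta)/2})$. Since $\mathcal E_t\ge L(s_t)$, we obtain $\beta\le\kappa(1-\beta)/2$. ∎

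## References

- [AMSP25] A. Atanasov, A. Meterez, J. Simon, C. Pehlevan. The optimization landscape of SGD across the feature learning strength. ICLR 2025.
- [AO26] A. Aleksian, M. Ottobre. Averaging for multi-scale McKean–Vlasov equation. arXiv:2611.20224.
- [Bac17] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
- [Bar93] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory, 1993.
- [Ber25] R. Berthier. Diagonal linear networks and the lasso regularization path. arXiv:2509.18766.
- [BMZ24] R. Berthier, A. Montanari, K. Zhou. Learning time-scales in two-layers neural networks. Found. Comput. Math., 2024.
- [CB20] L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT 2020.
- [Chi22] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009.
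- [COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.
- [CRW22] F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. 2022.
- [CRW24] H.-H. Chou, H. Rauhut, R. Ward. Robust implicit regularization via weight normalization. Inf. Inference, 2024.
- [GM26] C. Gerbelot, J.-C. Mourrat. Singular perturbations and hierarchical learning in two-layer neural networks. arXiv:2607.10869.
- [HKS89] R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. J. Funct. Anal., 1989.
- [HTTW07] T. Hastie, J. Taylor, R. Tibshirani, G. Walther. Forward stagewise regression and the monotone lasso. Electron. J. Stat., 2007.
- [K+24] D. Kunin et al. Get rich quick: exact solutions reveal how unbalanced initializations promote rapid feature learning. NeurIPS 2024.
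- [MMM19] S. Mei, T. Misiakiewicz, A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. COLT 2019.
- [NWS22] A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS 2022.
- [PRF22] L. Pillaud-Vivien, J. Reygner, N. Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. arXiv:2206.09841.
- [SS04] E. Sandier, S. Serfaty. Gamma-convergence of gradient flows with applications to Ginzburg–Landau. Comm. Pure Appl. Math., 2004.
- [W+20] X. Wu et al. Implicit regularization and convergence for weight normalization. NeurIPS 2020.
- [WE20] S. Wojtowytsch, W. E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. IEEE Trans. Artif. Intell., 2020.
- [WMC24] G. Wang, A. Mousavi-Hosseini, L. Chizat. Mean-field Langevin dynamics for signed measures via a bilevel approach. arXiv:2406.17054.

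## A Notations

- We write $\operatorname{avg}=N^{-1}\sum_i$. For $N=\infty$ it means expectation, and $1/N=0$. The neurons are exchangeable.
- The measure $dw$ is the uniform probability measure, and $\operatorname{osc}=\max-\min$. We assume $\alpha,\tau\le1$.
- With $\operatorname{sgn}0=1$, we set
$$v_i=\operatorname{sgn}(b_i)w_i,\quad q_i=\phi(v_i),\quad\Lambda=\|u\|_*,\quad\hat r=\operatorname{avg}|b_i|,\quad\lambda_t=\lambda(r(t)).$$
By A2, $\hat f=\operatorname{avg}|b_i|\sigma_{v_i}\in\hat r\mathcal K$, $\ q_i=\operatorname{sgn}(b_i)\phi(w_i)$ and $|q_i|\le\Lambda$.
- Constants $C$ depend only on $T$ in Appendix B, and only on $T,\delta$ in Appendix C. In Appendix D they may depend on the problem, but not on $\alpha,\tau$.

## B Reduction to the position of one neuron

### B.1 Technical lemmas

**Lemma 1.**

*(i) $\langle f-g_r,g_r\rangle=r\lambda(r)\le\|f\|^2/4$.*

*(ii) The maps $r\mapsto g_r$ and $\lambda$ are 1-Lipschitz, and $\lambda$ is non-increasing.*

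*(iii) $L$ is convex with $L'=-\lambda$. For all $g\in s\mathcal K$,*

$$\tfrac12\|f-g\|^2\ge L(r)-\lambda(r)(s-r)+\tfrac12\|g-g_r\|^2 .$$

*(iv) $\lambda_t>0$ for all $t$, $\ r(t)\uparrow\inf\{r:g_\infty\in r\mathcal K\}$, and $L(r(t))\to L(\infty)$.*

*Proof.* The projection $g_r$ maximizes $\langle f-g_r,\cdot\rangle$ over $r\mathcal K$, and the maximum is $r\lambda(r)$. Also $\langle f-g,g\rangle=\|f\|^2/4-\|g-f/2\|^2$. This proves (i).

It follows that $\langle f-g_r,g-g_r\rangle\le(s-r)\lambda(r)$ for $g\in s\mathcal K$. Expanding the square gives the inequality in (iii). Taking $g=g_s$ and adding the same bound with $r,s$ exchanged, we get

$$\|g_r-g_s\|^2\le(s-r)(\lambda(r)-\lambda(s))\le|s-r|\,\|g_r-g_s\| .$$

This proves (ii). The inequality in (iii) then shows that $-\lambda$ is a continuous subgradient of $L$.

For (iv), note that $\lambda(r)=0$ if and only if $g_r=g_\infty$. By A1, $\lambda(0)>0$. The solution of $\dot r=\lambda(r)$ therefore increases to the first zero of $\lambda$ without reaching it, or to $\infty$ if there is none. Finally, $\bigcup_r r\mathcal K$ is dense in the closed span of the neurons. ∎

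Call neuron $i$ *$\gamma$-misplaced* if $q_i<\Lambda-\gamma$. The next bound is linear in the misplaced mass, which will let us use Gronwall's lemma.

**Lemma 2.** *Let $s=\operatorname{avg}\big(|b_i|\mathbf 1\{q_i<\Lambda-\gamma\}\big)$. For every $r\ge0$,*

$$\|\hat f-g_r\|\le2s+|\hat r-r|+\sqrt{\gamma\hat r}.$$

*Proof.* Write $\hat f=f_1+f_2$, where $f_2$ collects the misplaced neurons. Then $\|f_2\|\le s$ and $f_1\in r_1\mathcal K$, with $r_1=\hat r-s$. Put $g=g_{r_1}$. We have

$$\langle f-\hat f,f_1-g\rangle\ge r_1(\Lambda-\gamma)-r_1\Lambda,\qquad\langle f-g,f_1-g\rangle\le0 .$$

Subtracting gives $\langle\hat f-g,\hat f-g-f_2\rangle\le\gamma r_1$. Hence $\|\hat f-g\|\le s+\sqrt{\gamma r_1}$. Now use Lemma 1(ii). ∎

We also need an a priori bound. Let $\xi_i=\sqrt{2\tau}\sup_{t\le T}|W_i^b(t)|$. Since $|\phi|\le\|u\|\le1+\hat r$, Gronwall's lemma gives $1+\hat r_t\le(2+\operatorname{avg}\xi_i)e^t$. Thus, on $[0,T]$,

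$$1+\hat r+|b_1|\le Q:=2(2+\operatorname{avg}\xi_i)e^T+\xi_1 .$$

Put $Q_0=4e^T+1$. Since $\mathbb E(Q-4e^T)^2\le C\tau$, we have

$$\mathbb E\big[Q^2\mathbf 1\{Q>Q_0\}\big]\le C\tau. \tag{6}$$

### B.2 Dissipation

The diffusion is elliptic with regular coefficients. For $t>0$ its law therefore has a positive density $\rho_t(b,w)$, which is $C^1$ in time and smooth in space. Let $m_t(b)=\int\rho_t\,dw$, and define

$$H_t=\frac1N\,\mathbb E\log\frac{\rho_t}{m_t}\ge0,\qquad G_t=\mathbb E\,\mathcal E_t+\tau H_t,$$

$$j_i=\tau\nabla_{w_i}\log\rho_t-b_i\nabla\phi(w_i),\qquad\mathcal D_t=\alpha^{-2}\,\mathbb E|j_1|^2 .$$

For $N=\infty$, $\rho_t$ is the law of one neuron and the factor $1/N$ in $H_t$ is omitted. Note that $G_t$ contains only the entropy of the first layer conditional on the second. By A3, $H_0=0$.

**Lemma 3.** *For every continuous deterministic $c(t)$ and $0\le t_1\le t_2$,*

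$$G_{t_2}+\int_{t_1}^{t_2}\mathcal D_t\,dt\le G_{t_1}+\int_{t_1}^{t_2}\Big(\frac\tau N-\mathbb Eq_1^2+\frac14\mathbb E(q_1-c)^2\Big)dt .$$

*Proof.* Without drift, $w$ would remain uniform and independent of $b$. So $\mathbb E\log(\rho_t/m_t)$ is at most the relative entropy with respect to the driftless process. By Girsanov's theorem and (6), this is $O(t)$ on bounded time intervals, for fixed $N,\alpha,\tau$. In particular it suffices to treat $t_1>0$.

The Fokker–Planck equation is

$$\partial_t\rho=\sum_i\Big\{\partial_{b_i}\big(\tau\partial_{b_i}\rho-\phi(w_i)\rho\big)+\alpha^{-2}\operatorname{div}_{w_i}(\rho j_i)\Big\}.$$

Put

$$S=\int\rho\log\frac\rho m\,dw,\qquad F_i=\int\phi(w_i)\,\rho\log\frac\rho m\,dw,\qquad z_i=\partial_{b_i}\log\frac\rho m .$$

Then $\int\rho z_i\,dw=0$. Also $\partial S=\int\partial\rho\,\log(\rho/m)\,dw$ for $\partial=\partial_t$ or $\partial_{b_i}$. Hence, pointwise in $b$,

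$$\partial_tS=\sum_i\Big\{\partial_{b_i}(\tau\partial_{b_i}S-F_i)+\int\rho\,\big(\phi(w_i)z_i-\tau z_i^2\big)dw-\frac1{\alpha^2\tau}\int\rho\,\big(|j_i|^2+b_i\,j_i\cdot\nabla\phi(w_i)\big)dw\Big\}.$$

In the middle integral we may replace $\phi(w_i)$ by $\phi(w_i)-c\operatorname{sgn}b_i=\operatorname{sgn}(b_i)(q_i-c)$. Completing the square bounds that integral by $(4\tau)^{-1}\int\rho\,(q_i-c)^2dw$.

Now integrate in time and against a smooth cutoff $\chi(b/R)$, and let $R\to\infty$. The divergence terms vanish in the limit, because $|F_i|=O((1+|b|)(S+m))$ and $S$ is integrable. Fatou's lemma handles $|j_i|^2$. The last term, after an integration by parts in $w_i$, is bounded by $m$ times a polynomial in $|b|$, so dominated convergence applies. We obtain, in integrated form,

$$\tau\dot H\le\tfrac14\mathbb E(q_1-c)^2-\mathcal D-\alpha^{-2}\,\mathbb E[b_1\,j_1\cdot\nabla\phi(w_1)] .$$

On the other hand, Itô's formula gives

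$$\frac d{dt}\mathbb E\,\mathcal E=-\mathbb Eq_1^2+\frac\tau N\mathbb E\|\sigma_{w_1}\|^2+\alpha^{-2}\,\mathbb E[b_1\,j_1\cdot\nabla\phi(w_1)] .$$

Adding the two proves the lemma. ∎

### B.3 Bound between the network and the Lasso path

Define

$$Y_t=\alpha+\sqrt\tau+\int_0^t\mathbb E|q_1(s)-\lambda_s|\,ds,\qquad M_t(\gamma)=\mathbb P(q_1<\Lambda-\gamma).$$

**Lemma 4.** *For $t\le T$ and all $\gamma>0$, we have $\dot Y_t\le C$ and*

$$\mathrm{Err}_t+\tau H_t+\int_0^t\mathcal D_s\,ds\le CY_t, \tag{7}$$

$$\dot Y_t\le C\big(Y_t+\sqrt\gamma+M_t(\gamma)\big). \tag{8}$$

*Proof.* The first bound follows from (6).

By Tanaka's formula, $|b_1|$ is the Skorokhod reflection at zero of $|b_1(0)|+\int_0^tq_1\,ds+\sqrt{2\tau}\,\widetilde W_t$, for a Brownian motion $\widetilde W$. The function $r(t)=\int_0^t\lambda_s\,ds$ is its own reflection. The reflection map is 2-Lipschitz in the supremum norm, so

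$$\mathbb E|\hat r_t-r(t)|\le\mathbb E\big||b_1(t)|-r(t)\big|\le CY_t. \tag{9}$$

Apply Lemma 3 with $c=\lambda_t\le1$. We have $G_0\le L(0)+2\alpha$, $\ L(r(t))=L(0)-\int_0^t\lambda_s^2\,ds$, and

$$\lambda^2-q^2+\tfrac14(q-\lambda)^2=2\lambda(\lambda-q)-\tfrac34(q-\lambda)^2\le2|q-\lambda| .$$

Therefore $G_t-L(r(t))+\int_0^t\mathcal D_s\,ds\le CY_t$. In the other direction, Lemma 1(iii) and (9) give

$$\mathbb E\,\mathcal E_t-L(r(t))\ge\tfrac12\mathbb E\|\hat f_t-g_{r(t)}\|^2-CY_t .$$

Together these prove (7).

For (8) we may assume $\gamma\le1$. Since $|\Lambda-\lambda_t|\le\|\hat f_t-g_{r(t)}\|$,

$$|q_1-\lambda_t|\le\gamma+2Q\,\mathbf 1\{q_1<\Lambda-\gamma\}+\|\hat f_t-g_{r(t)}\| .$$

Bound the last term by Lemma 2 and take expectations. Exchangeability and (6) give $\mathbb Es\le C(M_t(\gamma)+\tau)$, and (9) controls $|\hat r_t-r(t)|$. ∎

## C Proof of Theorem 1

### C.1 Part (A)

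By (7), it suffices to prove

$$Y_T\le C(N^{-1/2}+\tau^{1/8}). \tag{10}$$

Note that $\alpha\le e^{-\delta/(2\tau)}\le C\tau$, and that $\int_0^T\mathcal D_t\,dt\le C$ by Lemma 4.

**Step 1. Local equilibrium.** Fix $t$, and let $\mathcal F$ be generated by all parameters at time $t$ except $w_1$. The following objects are $\mathcal F$-measurable:

$$u^-=u+\frac{b_1}N\sigma_{w_1},\qquad\phi^-(w)=\langle u^-,\sigma_w\rangle,\qquad V(w)=-b_1\phi^-(w)+\frac{b_1^2}{2N}\|\sigma_w\|^2 .$$

Moreover $\|u^-\|\le Q$. Let $\pi\propto e^{-V/\tau}$ be the Gibbs density, let $p$ be the conditional density of $w_1$ given $\mathcal F$, and let $\mathsf d$ be their total variation distance. Then $j_1=\tau\nabla\log(p/\pi)(w_1)$.

The uniform measure on $\mathbb S$ has Poincaré constant at most 1. By bounded perturbation, that of $\pi$ is at most $e^{\operatorname{osc}V/\tau}$. With $\psi=\sqrt{p/\pi}$, Le Cam's inequality gives

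$$\mathsf d^2\le1-\Big(\int\psi\,d\pi\Big)^2=\operatorname{Var}_\pi\psi\le\frac{e^{\operatorname{osc}V/\tau}}{4\tau^2}\,\mathbb E\big[|j_1|^2\mid\mathcal F\big].$$

Let $\mathcal G=\{\operatorname{osc}V\le h_T+\delta/2\}$. The assumption on $\alpha$ yields $\mathbb E[\mathsf d^2\mathbf 1_{\mathcal G}]\le\tau^{-2}e^{-\delta/(2\tau)}\mathcal D_t$. Hence

$$\int_0^T\mathbb E[\mathsf d\,\mathbf 1_{\mathcal G}]\,dt\le C\tau. \tag{11}$$

Next,

$$\operatorname{osc}V\le2|b_1|\Lambda+\frac{3b_1^2}N\le h_T+2\big||b_1|-r(t)\big|+2Q\|\hat f_t-g_{r(t)}\|+\frac{3Q^2}N .$$

Outside $\mathcal G$, one of the last three terms exceeds $\delta/6$. Markov's inequality, (6) and (7) therefore give

$$\mathbb P(\mathcal G^c)\le C(Y_t+1/N). \tag{12}$$

**Step 2. Output weights do not linger near zero.** Let $\epsilon=\tau^{5/8}$, which is at most $\sqrt\tau/2$ for small $\tau$. Let $\zeta$ be the even function with $\zeta(0)=0$ whose derivative rises linearly from 0 to 1 on $[0,\epsilon]$, falls linearly to 0 on $[\epsilon,\sqrt\tau]$, and vanishes afterwards. Then

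$$0\le\zeta\le\sqrt\tau,\qquad\zeta''\ge\epsilon^{-1}\mathbf 1_{(-\epsilon,\epsilon)}-2/\sqrt\tau .$$

The function $\phi^-$ is odd and $\|\sigma_w\|$ is even. Pairing $w$ with $-w$ thus shows that $\zeta'(b_1)\int\phi^-d\pi\ge0$. On $\{|b_1|\le\sqrt\tau\}$ we have $|\phi-\phi^-|\le\sqrt\tau$. If also $\|u^-\|\le Q_0$, then $\mathcal G$ holds for small $\tau$. Using (6) on the remaining event, we get

$$\mathbb E[\zeta'(b_1)\phi(w_1)]\ge-C\sqrt\tau-2Q_0\,\mathbb E[\mathsf d\,\mathbf 1_{\mathcal G}] .$$

Itô's formula for $\zeta(b_1)$ and (11) now yield

$$\int_0^T\mathbb P(|b_1|<\epsilon)\,dt\le C\,\frac{\epsilon}{\tau}\sqrt\tau=C\tau^{1/8}. \tag{13}$$

**Step 3. Concentration of the Gibbs measure.** Put $\kappa=\tau^{1/4}$ and $\gamma=2\kappa+3Q_0/N$. We work on the $\mathcal F$-measurable event

$$\{\epsilon\le|b_1|\le Q_0,\ \|u^-\|\le Q_0\}.$$

Let $z=\operatorname{sgn}(b_1)\phi^-$. Since $\|u-u^-\|\le Q_0/N$, neuron 1 can be $\gamma$-misplaced only if $w_1$ lies in

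$$J=\{z<\max z-2\kappa-Q_0/N\}.$$

On the cap of radius $\kappa/(Q_0K)$ around a maximizer, $z\ge\max z-\kappa$. Every value of $V$ on $J$ thus exceeds every value on the cap by at least $\epsilon\kappa=\tau^{7/8}$. The cap has measure at least $(\kappa/(4Q_0K))^D$. For $\tau\le\tau_0$, it follows that

$$\pi(J)\le(4Q_0K/\kappa)^D\exp(-\tau^{-1/8})\le\tau .$$

This is the only place where $D$ and $K$ enter.

**Step 4. Conclusion.** Step 3 and (6) give

$$M_t(\gamma)\le\mathbb P(\mathcal G^c)+\mathbb P(|b_1|<\epsilon)+\mathbb E[\mathsf d\,\mathbf 1_{\mathcal G}]+C\tau .$$

Insert this into (8), integrate, and use (11)–(13):

$$Y_t\le C(N^{-1/2}+\tau^{1/8})+C\int_0^tY_s\,ds .$$

Gronwall's lemma proves (10). ∎

### C.2 Part (B)

By (4), part (A) applies for every fixed $T$. By (7) and (10), $G_T\to L(r(T))$. For $T\le t<N$, Lemma 3 with $c=0$ gives $G_t\le G_T+\tau$. By Pythagoras' theorem,

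$$\tfrac12\mathbb E\|\hat f_t-g_\infty\|^2=\mathbb E\,\mathcal E_t-L(\infty)\le L(r(T))-L(\infty)+o(1),$$

uniformly in such $t$. The same bound holds for $\frac12\|g_{r(t)}-g_\infty\|^2$. Let $T\to\infty$ and use Lemma 1(iv). ∎

## D Proof of Theorem 2

The fast variable now need not equilibrate on the whole sphere. We show that it crosses barriers lower than $h$ and does not cross higher ones.

### D.1 Technical lemmas

For a smooth positive probability density $p$ and a $C^1$ function $U$ on $\mathbb S$, set

$$\mathcal I(p,U)=\int|\nabla U+\tau\nabla\log p|^2\,p\,dw .$$

**Lemma 5.** *Fix $\epsilon,K'>0$. Let $U$ be $K'$-Lipschitz, and let $E\subset\{U\ge\gamma\}$ be a Borel set. Suppose each $x\in E$ is joined to $\{U\le\epsilon\}$ by a path on which $U\le U(x)+\beta$. Then*

$$p(E)\le C(\epsilon,K',D)\,e^{3\epsilon/\tau}\Big(e^{-\gamma/\tau}+\tau^{-2}e^{\beta/\tau}\,\mathcal I(p,U)\Big).$$

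*Proof.* Cover $\mathbb S$ by finitely many open balls of diameter at most $\epsilon/K'$. Let $\psi=\sqrt{p\,e^{U/\tau}}$, so that $\mathcal I=4\tau^2\int|\nabla\psi|^2e^{-U/\tau}$. If two balls $O,O'$ of the cover intersect, the Poincaré inequality in $O$ gives

$$\int_O\psi^2\le C\int_{O'}\psi^2+C\int_O|\nabla\psi|^2 .$$

Let $O$ contain a point $x\in E$. There is a chain of distinct intersecting balls from $O$ to a ball containing the endpoint of the path of $x$, each of which meets that path. On the chain $U\le U(x)+\beta+\epsilon$, and on the last ball $U\le2\epsilon$. Iterating along the chain gives

$$\int_O\psi^2\le Ce^{2\epsilon/\tau}+C\tau^{-2}e^{(U(x)+\beta+\epsilon)/\tau}\,\mathcal I .$$

Finally, $p(O)\le e^{-(U(x)-\epsilon)/\tau}\int_O\psi^2$. Sum over the balls that meet $E$. ∎

The next lemma bounds the mass near the rim of a well. It is essential that the coefficient of $\mathcal I$ stays bounded as $\tau\to0$.

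**Lemma 6.** *Let $U_*\ge0$ be smooth, let $\ell>h$ be a regular value of $U_*$, and let $A$ be a component of $\{U_*<\ell\}$ containing a zero of $U_*$. There exist $h'>h$, constants $\eta,C>0$, and a smooth function $0\le\chi\le\mathbf 1_A$ equal to $\mathbf 1_A$ on $\{U_*\le h'\}$, such that*

$$\int|\nabla\chi|^2p\,dw\le C\big(\mathcal I(p,U)+e^{-h'/\tau}\big)$$

*for all small $\tau$, all $p$, and all $U$ with $\|U-U_*\|_{C^1}\le\eta$.*

*Proof.* Choose $c>0$ such that $h':=\ell-4c>h$ and $[h',\ell]$ contains no critical value. Let $\Gamma=A\cap\{U_*\ge h'\}$, which may be empty. The field $X=\nabla U_*/|\nabla U_*|^2$ is smooth near $\overline\Gamma$. Choose $\eta<c/40$ so small that $X\cdot\nabla U\ge1/2$ on $\Gamma$.

For $s\in[h',\ell)$, the flow of $-X$ retracts $A$ onto $A\cap\{U_*\le s\}$, so this set is path connected. Each $x\in\Gamma$ is thus joined to a zero of $U_*$ by a path on which $U_*\le U_*(x)$. Lemma 5 with $(\epsilon,\beta,\gamma)=(\eta,2\eta,h'-\eta)$ gives

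$$p(\Gamma)\le Ce^{5\eta/\tau}\big(e^{-h'/\tau}+\tau^{-2}\mathcal I\big). \tag{14}$$

We remove the exponential loss with a weight. Let $\vartheta$ vanish outside $[h',\ell]$, equal 1 on $[\ell-3c,\ell-c]$, and be linear on the two remaining intervals. Set

$$\omega=\mathbf 1_A\,\vartheta(U_*)\exp\Big(\frac{\min(U_*-\ell+2c,\,0)}{8\tau}\Big).$$

This function is Lipschitz with values in $[0,1]$. Since $X\cdot\nabla U_*=1$, it satisfies

$$X\cdot\nabla\omega\le\frac\omega{8\tau}+\frac1c\,e^{-c/(8\tau)}\mathbf 1_\Gamma .$$

With $j=\nabla U+\tau\nabla\log p$, integration by parts and Young's inequality give

$$\begin{aligned}\frac12\int\omega p&\le\int\omega\,(X\cdot\nabla U)\,p=\int\omega\,(X\cdot j)\,p+\tau\int\operatorname{div}(\omega X)\,p\\&\le C\mathcal I+\Big(\frac14+C\tau\Big)\int\omega p+C\tau e^{-c/(8\tau)}p(\Gamma).\end{aligned}$$

Since $5\eta<c/8$, (14) implies $\int\omega p\le C(\mathcal I+e^{-h'/\tau})$ for small $\tau$. Take $\chi=\mathbf 1_A\,\chi_0(U_*)$, where $\chi_0$ decreases smoothly from 1 to 0 on $[\ell-2c,\ell-c]$. Then $|\nabla\chi|^2\le C\omega$. ∎

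### D.2 Bound on the flux out of a well

We drop the neuron index. For $b\ne0$, let $p^b$ be the conditional density of $v_t$ given $b_t=b$, and let $U^b=|b|(\Lambda-\phi)$. Then $\min U^b=0$ and, by A2,

$$\mathcal D_t=\alpha^{-2}\,\mathbb E\,\mathcal I(p^b,U^b).$$

Fix $t_0\in(0,T)$, and put $r_0=r(t_0)$ and $U_*=U_{r_0}$. Let $\ell,A,h',\chi,\eta$ be as in Lemma 6. Choose $\eta_1\in(0,r_0/4)$ such that

$$\big||b|-r_0\big|\le3\eta_1\ \text{ and }\ \|\hat f_t-g_{r_0}\|\le2\eta_1\quad\Longrightarrow\quad\|U^b-U_*\|_{C^1}\le\eta .$$

Call an interval $I\subset[0,T]$ containing $t_0$ *admissible* if, for all small $\tau$ and all $t\in I$,

$$|r(t)-r_0|\le\eta_1\qquad\text{and}\qquad\|\hat f_t-g_{r(t)}\|\le\eta_1 .$$

On such an interval, (9) gives

$$\mathbb P\big(\big||b_t|-r_0\big|>2\eta_1\big)\le CY_t. \tag{15}$$

Let $k(b)\in[0,1]$ be smooth, equal to 1 when $||b|-r_0|\le2\eta_1$ and to 0 when $||b|-r_0|\ge3\eta_1$. Then $k(b)\chi(v)$ is a smooth function of $(b,w)$. The Fokker–Planck equation gives

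$$\frac d{dt}\mathbb E[k(b)\chi(v)]=\mathbb E\big[(k'\phi(w)+\tau k'')\chi(v)\big]-\alpha^{-2}\,\mathbb E\Big[k\int\nabla\chi\cdot(\nabla U^b+\tau\nabla\log p^b)\,p^b\Big].$$

By (15), Young's inequality and Lemma 6, the right side is at most $C(Y_t+\mathcal D_t+\alpha^{-2}e^{-h'/\tau})$ in absolute value. The last term tends to zero because $h'>h$. Integrating, and using (7) and (15), we obtain

$$|\mathbb E\chi(v_t)-\mathbb E\chi(v_{t_0})|\le CY_{\max(t,t_0)}+o(1)\qquad\text{uniformly for }t\in I. \tag{16}$$

We also record a consequence of (7). If $t>0$ and $Y_t\to0$, then $r(t)\,\mathbb E\sigma_{v_t}\to g_{r(t)}$. Hence

$$\text{every weak limit point of the law of }v_t\text{ is a Lasso measure at radius }r(t). \tag{17}$$

### D.3 Part (A)

Since $h>0$ and $h_{T'}\to0$ as $T'\to0$, (10) shows that $Y_{T'}\to0$ for some $T'>0$. Let $t_0=\sup\{t\le T:Y_t\to0\}$. Since $\dot Y\le C$, we have $Y_{t_0}\to0$. By (7) it suffices to show that $t_0=T$. Suppose instead that $t_0<T$.

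**Step 1. Choice of the well.** Pick $h_1\in(B(r_0),h)$. Let $A_1$ be the component of $\{U_*<h_1\}$ containing $Z_{r_0}$. By compactness, $\{U_*<\gamma_1\}\subset A_1$ for some $\gamma_1>0$. By Sard's theorem there is a regular value $\ell\in(h,h+\gamma_1)$. Let $A$ be the component of $\{U_*<\ell\}$ containing $A_1$.

Every $x\in A$ is joined to every point of $A_1$ by a path on which

$$U_*\le U_*(x)+\beta_0,\qquad\beta_0:=\max(h_1,\ell-\gamma_1)<h .$$

Indeed, if $x\in A_1$ we use a path in $A_1$. Otherwise $U_*(x)\ge\gamma_1$, and any path in $A$ will do.

Apply Section D.2 to this $A$, decreasing $\eta$ so that $\eta<\gamma_1$ and $\beta:=\beta_0+2\eta<h$. For $t\ge t_0$ we have $Y_t\le o(1)+C(t-t_0)$. By (7), the interval $I=[t_0,t_0+\Delta]$ is therefore admissible for some $\Delta>0$.

**Step 2. Neurons stay in $A$.** Since $\chi=1$ on $Z_{r_0}$, (17) gives $\mathbb E\chi(v_{t_0})\to1$. By (16), on $I$,

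$$\mathbb P(v_t\notin A)\le CY_t+o(1).$$

**Step 3. Neurons in $A$ are well placed.** Fix $\gamma>0$, and let $t\in I$ and $||b|-r_0|\le2\eta_1$. The zeros of $U^b$ lie in $\{U_*\le\eta\}\subset A_1$. So each $x\in A$ is joined to one of them by a path on which $U^b\le U^b(x)+\beta$.

A $\gamma$-misplaced neuron has $U^b(v)\ge\gamma r_0/2$. Lemma 5 with $3\epsilon<\min(\gamma r_0/2,\,h-\beta)$ gives, uniformly in $t$ and $b$,

$$p^b\big(A\cap\{U^b\ge\gamma r_0/2\}\big)\le o(1)\big(1+\alpha^{-2}\mathcal I(p^b,U^b)\big).$$

**Step 4. Conclusion.** Steps 2 and 3, together with (15), show that on $I$

$$M_t(\gamma)\le CY_t+o(1)(1+\mathcal D_t),$$

with $C$ independent of $\gamma$. Recall that $\int_0^T\mathcal D_t\,dt\le C$. By (8) and Gronwall's lemma, $\limsup Y_{t_0+\Delta}\le C\sqrt\gamma$. Since $\gamma$ is arbitrary, $Y_{t_0+\Delta}\to0$, which contradicts the definition of $t_0$. ∎

### D.4 Part (B)

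Suppose the path is non-degenerate and $h<h_c(T)$. Choose $r_0$ and $\ell$ with $h<\ell<B(r_0)$. Then $Z_{r_0}$ meets at least two components of $\{U_{r_0}<\ell\}$, and any one of them satisfies the hypothesis of the general statement. It remains to prove that statement.

Suppose (5) fails. Pass to a subsequence along which $\sup_{t\le T}\|\hat f_t-g_{r(t)}\|\to0$.

**Step 1. $Y_T\to0$.** We have $\Lambda\to\lambda_t$ uniformly in $t$. Since $|\phi|\le\Lambda$, equation (3) gives $|b_t|\le r(t)+\xi_1+o(1)$. In the other direction,

$$\lambda_t\,\mathbb E|b_t|\ge\langle f-g_{r(t)},\hat f_t\rangle\to r(t)\lambda_t .$$

As $\lambda_t>0$, these two bounds imply $\mathbb E\big||b_t|-r(t)\big|\to0$.

Next, $\mathbb E[|b_t|q_t]=\langle u_t,\hat f_t\rangle\to r(t)\lambda_t$, so $\mathbb Eq_t\to\lambda_t$ for $t>0$. Since $q_t\le\lambda_t+o(1)$, we get $\mathbb E|q_t-\lambda_t|\to0$. Dominated convergence gives $Y_T\to0$.

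**Step 2. The mass of $A$ is conserved.** Let $r(t_0)=r_0$, and pick a regular value $\ell'\in(h,\ell)$ of $U_*$. By compactness, only finitely many components $A^1,\dots,A^n$ of $\{U_*<\ell'\}$ meet $Z_{r_0}$. Let $\chi^1,\dots,\chi^n$ be their cutoffs from Lemma 6.

As $r\to r_0$, $U_r\to U_*$ uniformly. For $r$ near $r_0$, the set $Z_r$ therefore lies in $\bigcup_iA^i$, and $\chi^i=\mathbf 1_{A^i}$ on it. A small neighborhood of $t_0$ is admissible for every $i$. For $t$ in such a neighborhood, (16), (17) and uniqueness of the Lasso measure give

$$\nu_{r(t)}(A^i)=\lim\mathbb E\chi^i(v_t)=\lim\mathbb E\chi^i(v_{t_0})=\nu_{r_0}(A^i).$$

Each $A^i$ is either contained in $A$ or disjoint from it, and $r(t)$ is continuous and strictly increasing. Hence $\nu_r(A)$ is constant near $r_0$, a contradiction. ∎
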